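\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Err}{\mathcal{E}}

\title{\bf High-Dimensional Differentially Private EM:\\
A Short Proof of the Statistical Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Zhang
and Zhang for the differentially private EM algorithm in sparse latent
variable models. Noisy hard thresholding is analyzed by inspecting only one
of its selection rounds. Sampling error, selection noise and release noise
enter together, as one coordinatewise perturbation. The result is a
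finite-sample bound with explicit constants, which needs no relation between
the basin of attraction and the norm of the true parameter. We also show by
example that the original statement needs two small corrections, both
concerning the truncation error.
\end{abstract}

\section{Introduction}

Latent variable models are often fitted to personal records, and the fitted
parameter can reveal information about them. Differential privacy (DP)
\cite{DMNS} limits this leakage by randomizing the estimator, at some cost in
accuracy. Zhang and Zhang \cite{ZZ} bounded this cost for the
expectation-maximization (EM) algorithm in sparse high-dimensional models.
Their method alternates a truncated gradient step with noisy hard
thresholding. Their main result, \cite[Theorem 3.8]{ZZ}, says that the error
decays geometrically down to the sum of a statistical term, a privacy term
and a truncation term.

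Most of their proof goes into showing that thresholding does not undo the
progress of the gradient step \cite[Lemma B.1 and Appendix C.6]{ZZ}. It
matches rejected coordinates with selected ones, normalizes the vectors,
tracks the angle between them, and solves two quadratic inequalities. The
contraction of the gradient step and a tail bound for the noise are quoted
from other papers. The present paper does without these steps and quotations.
Its contributions are as follows.
\begin{itemize}
\item We analyze noisy hard thresholding through a single coordinate. Among
the coordinates selected outside the true support, one is small by the
pigeonhole principle. It defeated every rejected coordinate, so those are
small too. The triangle inequality then finishes the argument
(Lemma~\ref{lem:ht}).
\item One induction turns this into a finite-sample guarantee
(Theorem~\ref{thm:main}), with a faster contraction and a weaker requirement
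on the sparsity level. The theorem of \cite{ZZ} follows by substitution
(Theorem~\ref{thm:zz}).
\item We correct two points in the printed statement. It omits a smallness
assumption that its proof uses. Also, when both the contraction factor
$\kappa$ and the sparsity constant $c_0$ are small, the truncation term needs
an extra factor, which is at most $3/2$. Proposition~\ref{prop:ex} shows that
the statement is false if either correction is left out.
\end{itemize}

\noindent\textbf{Related Work.}
The local analysis of gradient EM is due to Balakrishnan, Wainwright and Yu
\cite{BWY}, and Wang, Gu, Ning and Liu \cite{WGNL} extended it to sparse
parameters. The angle argument of \cite{ZZ} adapts that of \cite{WGNL}, which
has a precursor in \cite{YZ}. The contraction in Lemma~\ref{lem:pop} is known
from \cite{BWY,WGNL}. Our proof of it is a geometric form of the
parallelogram argument of Wachsmuth and Wachsmuth \cite[Lemma 2.1]{WW}. Their
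localization and chaining steps are unnecessary here, because one of our two
points is the center of the ball.

For exact hard thresholding, it is well known that keeping extra coordinates
makes the operator almost non-expansive \cite{JTK,LZALH,SL,LB}. Shen and Li
\cite{SL} found the sharp constant, which is smaller than ours. The count of
missed against falsely selected coordinates that we use appears in \cite{SL},
and Liu and Barber \cite{LB} compare both groups with one threshold. In
statistical applications, such a bound is usually applied after restricting
the gradient step to a union of supports; see \cite{ZZZW} for a recent
example.

These bounds do not directly cover the private selection rule of Dwork, Su
and Zhang \cite{DSZ}, which draws fresh noise in each round. The closest
earlier work on that rule is by Cai, Wang and Zhang \cite{CWZ}. Their accuracy
lemma, also used in \cite{ZZ}, compares the squared norms of equally large
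selected and rejected sets. It carries a free parameter from Young's
inequality and a sum of squared noise maxima. The revised arXiv versions of
\cite{CWZ,CWZ2} analyze noisy thresholding directly around the sparse target,
for regression models. We have not compared their appendices with our
argument line by line, and we claim no priority for the existence of such an
inequality. What Lemma~\ref{lem:ht} offers is economy. It needs no matching,
free parameter or quadratic inequality. It also absorbs the $\ell_\infty$
sampling error and the release noise, so neither needs a step of its own.

\medskip\noindent\textbf{Organization of this paper.}
Section~\ref{sec:form} fixes the setting, Section~\ref{sec:hd} states the
algorithm and the results, and Section~\ref{sec:con} concludes.
Appendix~\ref{app:ex} contains the two examples, on which nothing else
depends. The theorems are proved in Appendix~\ref{app:main} and the two lemmas
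in Appendix~\ref{app:lem}.

\medskip\noindent\textbf{Notations.}
For $v\in\R^d$ and $S\subseteq[d]=\{1,\dots,d\}$, the vector $v_S$ equals $v$
on $S$ and zero elsewhere. The number of nonzero entries of $v$ is
$\|v\|_0$. The map $\Pi_T$ clips each entry to $[-T,T]$. A
Laplace$(\sigma)$ variable $w$ is symmetric with
$\mathbb P(|w|>x)=e^{-x/\sigma}$. Gradients of functions of two arguments
refer to the first one.

\section{Problem Formulation}\label{sec:form}

\subsection{The EM algorithm}

A pair $(Y,Z)$ has density $f_{\beta^*}$, where $\beta^*\in\R^d$ and
$\|\beta^*\|_0\le s^*$. We observe independent copies $y_1,\dots,y_n$ of $Y$
only. With $k_\beta(z\mid y)$ the conditional density of $Z$ under $f_\beta$,
put
\[
q_i(\beta';\beta)=\int k_\beta(z\mid y_i)\log f_{\beta'}(y_i,z)\,dz,
\qquad Q(\beta';\beta)=\E\,q_i(\beta';\beta).
\]
The average of the $q_i$ over a batch of $m$ observations is written $Q_m$.
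We work on a ball $\B=\{\beta:\|\beta-\beta^*\|_2\le R\}$ with $R>0$, and
assume that the gradients below exist. By Jensen's inequality, $\beta^*$
maximizes $Q(\beta;\beta^*)=\E\log f_\beta(Y,Z)$. Hence
\begin{equation}\label{eq:self}
\nabla Q(\beta^*;\beta^*)=0 .
\end{equation}

\subsection{Differential privacy}

A randomized algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
$\mathbb P(\mathcal A(X)\in U)\le e^\epsilon\,\mathbb P(\mathcal A(X')\in U)+\delta$
for every measurable $U$ and all data sets $X,X'$ differing in one record.
Privacy of the algorithm below is a separate statement
\cite[Lemma 3.3]{ZZ}, which we do not use. The theorem studied here concerns
accuracy, and $(\epsilon,\delta)$ enters it only through the noise scale.

\section{High-dimensional EM Algorithm}\label{sec:hd}

We recall the algorithm in Section~\ref{sec:meth} and state its guarantees in
Section~\ref{sec:theory}. Throughout, the working sparsity level $\hat s$
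satisfies $s^*<\hat s\le d$, and
\[
r=\sqrt{s^*/\hat s}.
\]

\subsection{Methodology}\label{sec:meth}

\noindent\textbf{Algorithm 1 (NoisyHT \cite{DSZ}).} The input is $v\in\R^d$.
\begin{enumerate}
\item Draw $w_1,\dots,w_{\hat s},\tilde w\in\R^d$ with independent
Laplace$(\sigma)$ entries, and set $S=\emptyset$.
\item In round $i=1,\dots,\hat s$, add to $S$ an index $j\notin S$ with the
largest \emph{score} $|v_j|+w_{ij}$.
\item Return $(v+\tilde w)_S$.
\end{enumerate}

The following deterministic lemma is all that we need to know about
Algorithm~1. It allows the input to carry one error measured in $\ell_2$ and
another measured in $\ell_\infty$. Its proof is in Appendix~\ref{app:ht}.

\begin{lemma}\label{lem:ht}
Let $v=\beta^*+u+\zeta$, and let $W$ be the largest absolute value of the
noise entries drawn by Algorithm~1. If $\|\zeta\|_\infty+W\le b$, then
\[
\|\mathrm{NoisyHT}(v)-\beta^*\|_2
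\le(1+r)\|u\|_2+\bigl(\sqrt{\hat s}+2\sqrt{s^*}\bigr)\,b .
\]
\end{lemma}

As in \cite{ZZ}, let $h_T$ be any truncation map with values in $[-T,T]^d$,
and let $f_T(\nabla Q_m(\beta;\beta))$ denote the batch average of
$h_T(\nabla q_i(\beta;\beta))$.

\medskip\noindent\textbf{Algorithm 2 (High-dimensional DP EM \cite{ZZ}).}
Split the sample into $N_0$ batches of size $n_0=n/N_0$, and fix $\beta^0$
with $\|\beta^0\|_0\le\hat s$. For $t=0,\dots,N_0-1$, use batch $t$ and fresh
noise to compute
\[
\beta^{t+0.5}=\beta^t+\eta f_T(\nabla Q_{n_0}(\beta^t;\beta^t)),
\qquad \beta^{t+1}=\mathrm{NoisyHT}(\beta^{t+0.5}).
\]
Return $\beta^{N_0}$. The noise scale is
\begin{equation}\label{eq:sigma}
\sigma=\frac{4\eta TN_0\sqrt{3\hat s\log(1/\delta)}}{n\epsilon}.
\end{equation}

\subsection{Theoretical guarantees}\label{sec:theory}

We use the four conditions of \cite{ZZ}, stated with the parameters at which
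their theorem invokes them.

\begin{condition}[Lipschitz-Gradient]\label{c1}
Every $\beta\in\B$ satisfies
\[
\|\nabla Q(\beta;\beta^*)-\nabla Q(\beta;\beta)\|_2\le\gamma\|\beta-\beta^*\|_2 .
\]
\end{condition}

\begin{condition}[Concavity-Smoothness]\label{c2}
For some $0<\nu\le\mu$ and all $\beta,\beta'\in\B$,
\[
-\tfrac\mu2\|\beta'-\beta\|_2^2
\le Q(\beta';\beta^*)-Q(\beta;\beta^*)
-\langle\nabla Q(\beta;\beta^*),\beta'-\beta\rangle
\le-\tfrac\nu2\|\beta'-\beta\|_2^2 .
\]
\end{condition}

\begin{condition}[Statistical-Error]\label{c3}
For each fixed $\hat s$-sparse $\beta\in\B$, with probability at least
$1-\tau/N_0$,
\[
\|\nabla Q_{n_0}(\beta;\beta)-\nabla Q(\beta;\beta)\|_\infty\le\alpha .
\]
\end{condition}

\begin{condition}[Truncation-Error]\label{c4}
For each fixed $\hat s$-sparse $\beta\in\B$, with probability at least
$1-\phi(\xi)$,
\[
\|f_T(\nabla Q_{n_0}(\beta;\beta))-\nabla Q_{n_0}(\beta;\beta)\|_2\le\xi .
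\]
\end{condition}

From now on,
\[
\eta=\frac2{\mu+\nu},\qquad
\kappa=1-2\,\frac{\nu-\gamma}{\mu+\nu}\in(0,1).
\]
The first two conditions make the population step contract. We prove this in
Appendix~\ref{app:pop}, using only points of $\B$.

\begin{lemma}\label{lem:pop}
Under Conditions~\ref{c1} and~\ref{c2}, every $\beta\in\B$ satisfies
\[
\|\beta+\eta\nabla Q(\beta;\beta)-\beta^*\|_2\le\kappa\|\beta-\beta^*\|_2 .
\]
\end{lemma}

The main result is the following, proved in Appendix~\ref{app:p1}.

\begin{theorem}\label{thm:main}
Assume Conditions~\ref{c1}--\ref{c4}. Suppose that $\beta^0\in\B$, that
$\rho:=(1+r)\kappa<1$, and that
\[
\Err:=\frac{(\sqrt{\hat s}+2\sqrt{s^*})(\eta\alpha+3\sigma\log d)
+(1+r)\eta\xi}{1-\rho}\le R .
\]
Then, with probability at least $1-\tau-N_0\phi(\xi)-N_0(\hat s+1)d^{-2}$,
\begin{equation}\label{eq:main}
\|\beta^t-\beta^*\|_2\le\rho^t\|\beta^0-\beta^*\|_2+(1-\rho^t)\,\Err
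\qquad\text{for all }0\le t\le N_0 .
\end{equation}
\end{theorem}

The first term in \eqref{eq:main} is the optimization error. The parts of
$\Err$ containing $\alpha$, $\sigma$ and $\xi$ are the costs of sampling,
privacy and truncation. The norm $\|\beta^*\|_2$ plays no role. The theorem
holds for any $\sigma>0$, so it is unaffected by a recalibration of the noise.

We now state the result in the form given in \cite{ZZ}. As there,
$\mu,\nu,\gamma$ are treated as constants. Write
\[
\Lambda=\frac{s^*\log d\,\sqrt{\log(1/\delta)}\,\log^{3/2}n}{n\epsilon},
\qquad A=\sqrt{\hat s}+\frac{c_1\sqrt{s^*}}{\sqrt{1-L}} .
\]
The constant $c_1$, left unspecified in \cite{ZZ}, may be any $c_1\ge2$.

\begin{theorem}[Theorem 3.8 of \cite{ZZ}, corrected]\label{thm:zz}
Assume Conditions~\ref{c1}--\ref{c4} and the following.
\begin{enumerate}
\item[(i)] $R=L\|\beta^*\|_2$ with $L\in(0,1)$, and
$\|\beta^0-\beta^*\|_2\le R/2$.
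\item[(ii)] $N_0\asymp\log n$, $T\asymp\sqrt{\log n}$, $\hat s=O(s^*)$, and,
for a constant $c_0>1$,
\[
\hat s\ge c_0\max\Bigl\{\frac{16}{(1/\kappa-1)^2},
\frac{4(1+L)^2}{(1-L)^2}\Bigr\}s^* .
\]
\item[(iii)] $A\eta\alpha\le(1-\sqrt\kappa)^2R$.
\item[(iv)] $\Lambda+\xi=o(R)$.
\end{enumerate}
Then there are constants $K,m_0,m_1>0$ such that, for large $n$, with
probability at least $1-\tau-N_0\phi(\xi)-m_0s^*\log n\cdot e^{-m_1\log d}$,
\begin{equation}\label{eq:zz}
\|\beta^t-\beta^*\|_2\le\kappa^{t/2}\|\beta^0-\beta^*\|_2
+\frac{A\eta\alpha}{1-\sqrt\kappa}+K\Lambda
+C\,\frac{\eta\xi}{1-\sqrt\kappa}
\end{equation}
for all $0\le t\le N_0$. Here $C=1$ if $9c_0\kappa^3\ge1$, and
$C=1+r\le3/2$ otherwise.

If $N_0$ is large enough that $\kappa^{N_0/2}R=O(\Lambda)$, then the output
$\beta^{N_0}$ satisfies \eqref{eq:zz} without the first term. For fixed
$R,\epsilon,\delta$, it suffices that $N_0\ge2\log n/\log(1/\kappa)$.
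\end{theorem}

The proof is in Appendix~\ref{app:p2}. We have dropped the hypotheses of
\cite{ZZ} that are not needed and made the choice of $N_0$ explicit. Two
differences from the printed statement remain.

The first is (iv). For fixed $R,\epsilon,\delta$, the requirement
$\Lambda=o(R)$ is the printed hypothesis $s^*\log d\,\log^{3/2}n/n=o(1)$. No
bound on $\xi$ is printed. However, the proof in \cite[Appendix B.1]{ZZ} keeps
the iterates in $\B$ by taking both $\xi$ and the noise to be $o(1)$ and
neglecting them against $R$. Assumption (iv) records this, and
Proposition~\ref{prop:ex}(b) shows that it cannot simply be omitted.

The second is the factor $C$, which is printed as $1$. We obtain the printed
inequality for every $c_0>1$ when $\kappa\ge1/2$, and for every $\kappa$ when
$c_0$ is a large enough constant. The claim that $C=1$ works for all $\kappa$
and all $c_0>1$ is false, by Proposition~\ref{prop:ex}(a). The reason is that
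truncation error also affects which coordinates are selected. This effect is
discarded as $o(1)$ in \cite[Appendix C.6]{ZZ}, although it can be of order
$\xi$. No rate of convergence is changed by $C$.

\section{Conclusion}\label{sec:con}

The accuracy of high-dimensional DP EM follows from one comparison inside the
selection step, one comparison of tangent planes, and a union bound. The
argument uses the privacy noise only through its largest entry. It therefore
applies to other noise distributions once $3\sigma\log d$ is replaced by a
high-probability bound on that entry.

\appendix

\section{Supplement materials}\label{app:ex}

This appendix justifies the two corrections. Besides
Conditions~\ref{c1}--\ref{c4} and (i)--(iii), the printed hypotheses of
\cite[Theorem 3.8]{ZZ} are that
$A\eta\alpha\le\frac{(1-L)^2}{2(1+L)}\|\beta^*\|_2$ and that $\alpha$,
$N_0\phi(\xi)$ and $s^*\log d\,\log^{3/2}n/n$ tend to zero. Both examples use
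the freedom that the theorem leaves in the choice of $h_T$.

\begin{proposition}\label{prop:ex}
There are instances satisfying all the printed hypotheses, with $\tau\to0$ and
$d=n$, in which \eqref{eq:zz} fails at $t=N_0$ with probability tending to
one, for any constants $K$ and $c_1$:
\begin{enumerate}
\item[(a)] with $C=1$, although (iv) holds;
\item[(b)] with any constant $C$, when $\xi=2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $Y\sim N(\beta^*,I_d)$ with $d=n$ and $Z$ constant. Then
$\nabla q_i(\beta;\beta)=y_i-\beta$ and $\nabla Q(\beta;\beta')=\beta^*-\beta$,
so we may take $\mu=\nu=\eta=1$ and $\gamma=\kappa=10^{-4}$. Fix
$\epsilon,\delta$ and set
\begin{gather*}
s^*=2,\quad \hat s=9,\quad L=0.01,\quad c_0=1.05,\quad
N_0=\lceil\log n\rceil,\quad T=4\sqrt{\log n},\\
a=n^{-1/4},\quad \alpha=n^{-1/3},\quad
\beta^0=\beta^*=(1,-\tfrac32a,0,\dots,0).
\end{gather*}
Let $n\to\infty$ through integers divisible by $N_0$. Note that
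$\alpha+\Lambda=o(a)$.

By Gaussian and Laplace tail bounds, the following event has probability
$1-O(n^{-2})$: all $\|y_i-\beta^*\|_\infty$ are at most $3\sqrt{\log n}$, all
batch means are within $\alpha$ of $\beta^*$ in $\ell_\infty$, and all noise
entries are at most $\alpha$ in absolute value. We work on this event. For
large $n$, every printed hypothesis not involving $h_T$ holds. In both
examples, clipping is inactive in coordinate $j$ whenever
$|\beta_j-\beta_j^*|\le1$.

(a) Let $h_T(x)=\Pi_T(x+a\mathbf 1_J)$, where $\mathbf 1_J$ is the indicator
vector of $J=\{2,\dots,10\}$. Condition~\ref{c4} holds with $\xi=3a$ and
$\phi(\xi)=O(n^{-2})$. If $\|\beta^t-\beta^*\|_\infty\le1$, then
$\beta^{t+0.5}$ is within $\alpha$ in $\ell_\infty$ of
\[
(1,-a/2,\underbrace{a,\dots,a}_{8},0,\dots,0).
\]
Thus $S=\{1,3,\dots,10\}$ and
$\|\beta^{t+1}-\beta^*\|_2=(\sqrt{8+9/4}+o(1))a$. By induction this holds at
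every step, so the final error exceeds $3.2a$ for large $n$. With $C=1$, the
right side of \eqref{eq:zz} is $(3/0.99+o(1))a<3.1a$.

(b) Let $h_T(x)=\Pi_T(1,x_2,\dots,x_d)$. On $\B$ the truncation error is at
most $1+R+\alpha$, so Condition~\ref{c4} holds with $\xi=2$ and
$\phi(\xi)=O(n^{-2})$. By induction, coordinates $2,\dots,d$ of the iterates
stay $O(a)$, while the first coordinate is always selected and grows by at
least $1-\alpha$ per step. The final error is at least
$(1-\alpha)N_0\to\infty$, whereas the right side of \eqref{eq:zz} is bounded.
\end{proof}

\section{Proofs of main results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:p1}

Call step $t$ \emph{bad} if $\beta^t\in\B$ and the inequality of
Condition~\ref{c3} or~\ref{c4} fails at $\beta^t$ for batch $t$. The iterate
$\beta^t$ is $\hat s$-sparse and independent of that batch, so step $t$ is bad
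with probability at most $\tau/N_0+\phi(\xi)$. Each of the $N_0(\hat s+1)d$
noise entries exceeds $3\sigma\log d$ in absolute value with probability
$d^{-3}$. Hence, with the stated probability, no step is bad and no noise
entry is that large.

On this event we prove \eqref{eq:main} by induction, the case $t=0$ being
trivial. Suppose that it holds at $t<N_0$. Its right side is a convex
combination of two numbers at most $R$, so $\beta^t\in\B$. With all gradients
evaluated at $(\beta^t;\beta^t)$, write $\beta^{t+0.5}=\beta^*+u+\zeta$, where
\[
u=(\beta^t+\eta\nabla Q-\beta^*)
+\eta\bigl(f_T(\nabla Q_{n_0})-\nabla Q_{n_0}\bigr),
\qquad \zeta=\eta(\nabla Q_{n_0}-\nabla Q).
\]
Since step $t$ is not bad, $\|\zeta\|_\infty\le\eta\alpha$ and, by
Lemma~\ref{lem:pop}, $\|u\|_2\le\kappa\|\beta^t-\beta^*\|_2+\eta\xi$.
Lemma~\ref{lem:ht} with $b=\eta\alpha+3\sigma\log d$ now gives
\[
\|\beta^{t+1}-\beta^*\|_2\le\rho\|\beta^t-\beta^*\|_2+(1-\rho)\Err,
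\]
which yields \eqref{eq:main} at $t+1$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:zz}}\label{app:p2}

Only constants have to be compared. Put $q=\sqrt\kappa$. By (ii), $r\le1/2$
and $4\sqrt{c_0}\,r\le q^{-2}-1$. Thus $(1+r)^2\le1+4r\le q^{-2}$, that is,
$\rho\le q$. We claim that
\begin{equation}\label{eq:E}
\Err\le\frac{A\eta\alpha}{1-q}+K\Lambda+C\frac{\eta\xi}{1-q}.
\end{equation}
The bound on the $\alpha$ term follows from $c_1\ge2$. The bound on the
$\sigma$ term follows from \eqref{eq:sigma} and (ii), which give
$\sqrt{\hat s}\,\sigma\log d=O(\Lambda)$. The bound on the $\xi$ term is
immediate with $C=1+r$. If $9c_0\kappa^3\ge1$, then
$1+q^3\le4\sqrt{c_0}\,q^3$, and so
\[
r(1-q+q^2)\le\frac{(1-q)(1+q^3)}{4\sqrt{c_0}\,q^2}\le q(1-q).
\]
This rearranges to $(1+r)/(1-\rho)\le1/(1-q)$, which allows $C=1$.

By \eqref{eq:E}, (iii) and (iv), $\Err\le(1-q)R+o(R)\le R$ for large $n$.
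Theorem~\ref{thm:main} therefore applies and gives \eqref{eq:zz}. The
probability has the stated form with $m_1=2$, since
$N_0(\hat s+1)=O(s^*\log n)$. Finally, if $\kappa^{N_0/2}R=O(\Lambda)$, the
first term at $t=N_0$ is absorbed by enlarging $K$. The stated choice of $N_0$
gives $\kappa^{N_0/2}R\le R/n$, which is $O(\Lambda)$ for fixed
$R,\epsilon,\delta$. \hfill$\square$

\section{Proofs of lemmas}\label{app:lem}

\subsection{Proof of Lemma~\ref{lem:ht}}\label{app:ht}

Let $S^*$ be the support of $\beta^*$. Let $M=S^*\setminus S$ be the missed
indices and $F=S\setminus S^*$ the falsely selected ones. With
$k=|S\cap S^*|$, we have $|F|=\hat s-k\ge1$ and $|M|\le s^*-k\le r^2|F|$.
Choose $\ell\in F$ with $|u_\ell|$ smallest. Then
\[
\sqrt{|M|}\,|u_\ell|\le r\sqrt{|F|}\,|u_\ell|\le r\|u\|_2 .
\]
Every score $|v_j|+w_{ij}$ is within $b$ of $|\beta_j^*+u_j|$. All indices of
$M$ were available in the round won by $\ell$, and $\beta^*_\ell=0$. Hence
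\[
|\beta_j^*+u_j|\le|u_\ell|+2b\qquad(j\in M).
\]
Checking on $S$, on $M$ and elsewhere, we have the identity
\[
(v+\tilde w)_S-\beta^*=u_{S\cup M}+(\zeta+\tilde w)_S-(\beta^*+u)_M .
\]
The three vectors on the right have norms at most $\|u\|_2$,
$\sqrt{\hat s}\,b$ and $r\|u\|_2+2\sqrt{s^*}\,b$, respectively. Adding these
bounds proves the lemma. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:pop}}\label{app:pop}

Put $x=\beta-\beta^*$ and $\omega=1-\eta\nu=\eta\mu-1$. Let
$g(p)=\frac12\|p\|_2^2+\eta Q(\beta^*+p;\beta^*)$, and let
$g_y(p)=g(y)+\langle\nabla g(y),p-y\rangle$ be its tangent plane at $y$. By
\eqref{eq:self}, $\nabla g(0)=0$, and we may assume $x\ne0$.
Condition~\ref{c2} says that
\[
|g(p)-g_y(p)|\le\tfrac\omega2\|p-y\|_2^2
\qquad(\|p\|_2,\|y\|_2\le R).
\]
On the sphere with diameter $[0,x]$ we have
$\|p\|_2^2+\|p-x\|_2^2=\|x\|_2^2$, and in particular $\|p\|_2\le R$. Taking
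$y=0$ and $y=x$ shows that $|g_x-g_0|\le\frac\omega2\|x\|_2^2$ on this sphere.
But $g_x-g_0$ is affine with gradient $\nabla g(x)$, so its maximum and
minimum on the sphere differ by $\|\nabla g(x)\|_2\|x\|_2$. Therefore
\[
\|x+\eta\nabla Q(\beta;\beta^*)\|_2=\|\nabla g(x)\|_2\le\omega\|x\|_2 .
\]
By Condition~\ref{c1}, replacing $\nabla Q(\beta;\beta^*)$ with
$\nabla Q(\beta;\beta)$ adds at most $\eta\gamma\|x\|_2$. Since
$\omega+\eta\gamma=\kappa$, the lemma follows. \hfill$\square$

\end{document}
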